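# Which sequences are Fisher informations of hidden Markov models?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $I_n$ be the Fisher information matrix of $n$ consecutive observations of a stationary hidden Markov model. The state space is general and the assumptions are those of Douc, Moulines and Rydén. We determine all the sequences $(I_n)$ that occur. There are exactly two constraints. The increments $I_n-I_{n-1}$ are positive semidefinite and converge, and their kernels decrease to the kernel of the limit. The series $\sum I_nz^n$ extends to the complex plane as a meromorphic function of order strictly less than four.

*AMS classification codes:* Primary 62M09. Secondary 62B10, 47B10, 30D30.

## 1. Introduction

In a hidden Markov model, a Markov chain is seen only through conditionally independent noisy observations. The accuracy of maximum likelihood estimation is governed by the asymptotic Fisher information $I=\lim I_n/n$; see Douc, Moulines and Rydén (2004) for general state spaces. The observed process usually has infinite memory, so neither $I$ nor $I_n$ is explicit, and one would like to know how these matrices are related.

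Douc (2005) found one relation: $I$ is invertible exactly when some $I_n$ is. Radaelli, Landi, Modi and Binder (2023) showed that $I_n$ is eventually affine in $n$ for processes of finite Markov order, and that it may be subadditive or superadditive. Riechers (2023) expressed $I_n-I_{n-1}$ through the transition operator of the filter. He deduced an expansion in exponential modes, assuming that the spectrum of this operator consists of isolated eigenvalues.

A second line of work applies to finite state spaces, where the likelihood is a product of positive matrices. Following Ruelle (1976), Pollicott (2010) studied such products with transfer operators on holomorphic functions. In dimension $d$, the eigenvalues of these operators are $O(\exp(-bn^{1/d}))$ (Bandtlow and Jenkinson, 2008). These bounds depend on the dimension and do not cover a merely measurable transition density on a general space.

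We ask for the complete list of constraints on $(I_n)$, under exactly the assumptions of Douc (2005). To our knowledge this inverse problem has not been considered. One constraint is a strengthening of Douc's criterion. The other is analytic: $\sum I_nz^n$ is meromorphic in the whole plane, of order less than four. In particular, a full exponential expansion of $I_n$ always exists. Conversely, every sequence obeying these two constraints is realised exactly. For instance, when $a>0$,

$$I_n=n+(n!)^{-a}$$

is the information sequence of such a model if and only if $a>1/4$.

Section 2 fixes the assumptions. Section 3 states the characterisation and derives it from two propositions, which are proved in Sections 4 and 5.

## 2. Model and assumptions

Let $\Theta\subset\mathbb R^p$ be compact, with $\theta^*$ in its interior. The hidden chain $(X_n)$ has transition density $q_\theta(x,x')$ with respect to a measure $\mu$ on $\mathbf X$. Given this chain, the $Y_n$ are independent, with densities $g_\theta(y|X_n)$ with respect to a $\sigma$-finite measure $\nu$. We write $\pi_\theta$ for the invariant law, $\bar p_\theta$ for stationary densities, $\mathbb E$ for the stationary expectation under $\theta^*$, and $Y_m^n=(Y_m,\dots,Y_n)$. Suprema and infima over $\mathbf X$ are essential. The constant $C$ may change from line to line.

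**Consistency assumptions.**

**(A1)** There are constants with $0<\sigma_-\le q_\theta(x,x')\le\sigma_+<\infty$. For each $y$, the integral $\int g_\theta(y|x)\mu(dx)$ is bounded away from $0$ and $\infty$ on $\Theta$.

**(A2)** $g_\theta(y|x)$ is bounded, and $\mathbb E\,|\log\inf_\theta\int g_\theta(Y_1|x)\mu(dx)|<\infty$.

**(A3)** No $\theta\ne\theta^*$ gives the same stationary law of $(Y_n)$ as $\theta^*$.

**Asymptotic normality assumptions.** These hold on a ball $G$ centred at $\theta^*$.

**(A4)** $q_\theta(x,x')$ and $g_\theta(y|x)$ are twice continuously differentiable in $\theta$.

**(A5)** $\nabla_\theta\log q_\theta$ and $\nabla_\theta^2\log q_\theta$ are bounded. The variables $\sup_{\theta,x}\|\nabla_\theta\log g_\theta(Y_1|x)\|^2$ and $\sup_{\theta,x}\|\nabla^2_\theta\log g_\theta(Y_1|x)\|$ are integrable.

**(A6)** For almost every $y$, $\sup_\theta g_\theta(y|\cdot)$ has a $\mu$-integrable majorant. For almost every $x$, $\sup_\theta\|\nabla_\theta g_\theta(\cdot|x)\|$ and $\sup_\theta\|\nabla^2_\theta g_\theta(\cdot|x)\|$ have $\nu$-integrable majorants.

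**Tame models.** Our examples satisfy stronger conditions. A model indexed by a neighbourhood of $\theta^*=0$ is *tame* if:

- $\mu$ is a probability, and $g_0$ is positive and bounded;
- $\log q_\theta$ and $\log(g_\theta/g_0)$ are $C^2$ in $\theta$, and uniformly bounded together with their first two derivatives;
- $\mathbb E\,|\log\int g_0(Y_1|x)\mu(dx)|<\infty$.

On a small closed ball $\Theta$, a tame model satisfies every assumption except possibly (A3).

## 3. Main result

Put $I_0=0$ and

$$I_n=-\mathbb E\,\nabla_\theta^2\log\bar p_{\theta^*}(Y_1^n),\qquad J_n=I_n-I_{n-1}.$$

Thus $J_n$ is the information of $Y_n$ given $Y_1^{n-1}$. As in the papers cited below, $I_n$ is also the covariance of the score, and the score of a sub-block is the conditional expectation of the score of the block. We first recall what is known.

**Theorem 1** (Douc, Moulines and Rydén, 2004; Douc, 2005, Eq. (1) and Theorem 3). *Under (A1)–(A6), $J_n$ converges to a matrix $I$. This matrix is non singular if and only if some $I_n$ is non singular.*

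The order of an entire function $f$ is the infimum of the $a>0$ such that $|f(z)|\le\exp(|z|^a)$ for large $|z|$. A meromorphic function has *order less than four* if it is a quotient of two entire functions of order less than four. We can now state the characterisation.

**Theorem 2.** *Let $(I_n)_{n\ge1}$ be real symmetric $p\times p$ matrices, and put $I_0=0$ and $J_n=I_n-I_{n-1}$. They are the information matrices of a model satisfying (A1)–(A6) if and only if both of the following conditions hold.*

*(i) The $J_n$ are positive semidefinite and converge to a limit $I$, with*

$$\ker J_1\supset\ker J_2\supset\cdots,\qquad\bigcap_n\ker J_n=\ker I.$$

*(ii) Each entry of $\sum_nI_nz^n$ extends to a meromorphic function on $\mathbb C$ of order less than four.*

By the residue theorem, every model satisfying (A1)–(A6) therefore has, for each $\varepsilon>0$, an expansion

$$I_n=nI+E+\sum_lP_l(n)\lambda_l^n+O(\varepsilon^n).$$

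Here $E$ is a constant matrix, the sum is finite, $|\lambda_l|<1$, and the $P_l$ are matrix polynomials. No regularity in the state variable is needed. For example, $n+2^{-n}$ is an information sequence and $n+2^{-n}/n$ is not. The example of the introduction follows because $\sum z^n/(n!)^a$ has order $1/a$.

On the other hand, any finite list of positive semidefinite matrices with decreasing kernels occurs as $J_1,\dots,J_N,I$. So nothing beyond (i) links $I$ to finitely many $I_n$ over the whole class. Our constructions use infinite state and observation spaces, and we do not characterise the sequences of finite-state models.

The proof rests on two propositions. Let $\mathcal M$ be the vector space of real sequences that tend to zero and whose generating function is meromorphic of order less than four. Such a function $f$ has no pole in the closed unit disc, since $(1-|z|)f(z)\to0$ as $|z|\uparrow1$.

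**Proposition 1.** *Assume (A1)–(A6). For every $\varphi\in\mathbb R^p$, the series $\sum_n\varphi^TI_n\varphi\,z^n$ extends to a meromorphic function of order less than four.*

**Proposition 2.** *Let $N\ge1$ and $\varepsilon>0$.*

*(a) There is a tame one-parameter model with $J_n=\mathbf 1\{n=N\}+\varepsilon\mathbf 1\{n>N\}$.*

*(b) For every $c\in\mathcal M$, there is a tame one-parameter model such that $J_n=0$ for $n\le N$, $J_n\le\varepsilon$ for all $n$, and $J_n-c_n$ is eventually constant.*

*Proof of Theorem 2.* We begin with necessity. Proposition 1 and polarisation give (ii). For (i), put $\ell_m^n=\varphi^T\nabla_\theta\log\bar p_{\theta^*}(Y_m^n)$. By orthogonality and stationarity,

$$\varphi^TJ_{n+1}\varphi=\mathbb E(\ell_1^{n+1}-\ell_1^n)^2=\mathbb E(\ell_1^{n+1}-\ell_2^{n+1})^2.$$

If this vanishes, then $\ell_1^n$ is shift invariant. It is centred and the process is ergodic, so $\ell_1^n=0$. Hence $\ker J_{n+1}\subset\ker I_n\subset\ker J_n$. Theorem 1, applied to the submodel $\theta^*+s\varphi$, gives $\ker I=\bigcap\ker I_n$. This proves (i).

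We turn to sufficiency. Run finitely many tame one-parameter models independently, the $l$-th at parameter $v_l^T\theta$. The result is tame and has increments $\sum_lJ_n^{(l)}v_lv_l^T$.

Let $E_n$ be the range of $J_n$. By (i), these spaces increase, and they equal the range $E_\infty$ of $I$ from some index $n_1$ on. The matrices $J_n$, $n\ge n_1$, are uniformly positive definite on $E_\infty$. Choose $v_l\in E_\infty$ such that the $v_lv_l^T$ form a basis of the symmetric matrices with range in $E_\infty$. By (ii),

$$J_n-I=\sum_lc^{(l)}_nv_lv_l^T\quad\text{with }c^{(l)}\in\mathcal M.$$

Apply Proposition 2(b) to each $c^{(l)}$, with $N=n_1$ and $\varepsilon$ small. We obtain a tame model with increments $J_n'$ such that $J''_n=J_n-J'_n$ is positive semidefinite, has range $E_n$, and is constant from some index $n_2$ on.

For $k\le n_2$, define recursively $H_k=J''_k-\varepsilon\sum_{l<k}H_l$, with a new $\varepsilon>0$. The range of $H_k$ lies in $E_k$, and $H_k\to J''_k$ as $\varepsilon\to0$. So all the $H_k$ are positive semidefinite for small $\varepsilon$, and

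$$J''_n=\sum_{k<n_2}H_k\big(\mathbf 1\{n=k\}+\varepsilon\mathbf 1\{n>k\}\big)+H_{n_2}\mathbf 1\{n\ge n_2\}.$$

Each $H_k$ is a sum of matrices $vv^T$. Hence Proposition 2(a) realises $J''$, and so we can realise $J=J'+J''$.

Finally, append $p$ independent i.i.d. sequences of signs with means $\theta_1^3,\dots,\theta_p^3$. They carry no information at $0$ and they ensure (A3). ∎

## 4. Proof of Proposition 1

**A transfer operator.** Fix $\varphi$ and drop $\theta^*$ from the notation. By (A1), $\mu$ is finite, and we normalise it to be a probability. Put

$$\bar g(y)=\int g(y|x)\mu(dx),\qquad\bar\nu(dy)=\bar g(y)\nu(dy),\qquad\gamma_y(dx)=\frac{g(y|x)}{\bar g(y)}\mu(dx).$$

Let $s_y(x,x')$ be the derivative of $\log\{q_\theta(x,x')g_\theta(y|x')\}$ at $\theta^*$ in the direction $\varphi$. The law of $Y_1$ dominates $\sigma_-\bar\nu$. Thus (A5) gives a function $S\ge1$ with $|s_y|\le S(y)$ and $\int S^2d\bar\nu<\infty$.

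Below, $\|\cdot\|$ is the norm of the complex space $L^\infty=L^\infty(\mu)$. For $h,k\in L^\infty$, define

$$M_yh(x)=\int q(x,x')h(x')\gamma_y(dx'),\qquad\dot M_yh(x)=\int s_y(x,x')q(x,x')h(x')\gamma_y(dx'),$$

$$T_y(h,k)=(M_yh,\;M_yk+\dot M_yh).$$

The derivative $\dot\pi$ of $\pi_\theta$ in the direction $\varphi$ has a bounded density (Douc, 2005, Section 4). Let $(h,k)=T_{y_1}\cdots T_{y_n}(1,0)$. Then the likelihood of $y_1^n$ and its derivative are $\pi(h)$ and $\dot\pi(h)+\pi(k)$, each multiplied by $\prod_j\bar g(y_j)$. Therefore

$$\varphi^TI_n\varphi=(\mathcal L^nF_0)(1,0),\tag{1}$$

where

$$\mathcal LF(f)=\int F(T_yf)\,\bar\nu(dy),\qquad F_0(h,k)=\frac{(\dot\pi(h)+\pi(k))^2}{\pi(h)}.$$

We use a variant of the complex cone of Rugh (2010). With $\kappa=2\sigma_+/\sigma_-$, let

$$\mathcal C=\Big\{h\in L^\infty:\ \inf_{x,x'}\operatorname{Re}\big(h(x)\overline{h(x')}\big)>0,\ \ \sup|h|<\kappa\inf|h|\Big\}.$$

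This set is open. Let $\Delta(h)$ be the distance from $h$ to its complement, so that $\Delta(h)\le\|h\|$. The values of any $h\in\mathcal C$ lie in a sector of angle $\pi/2$. Hence, for every probability $\gamma\ll\mu$,

$$|\gamma(h)|\ge\|h\|/(\sqrt2\,\kappa).\tag{2}$$

For $t\in\mathbb C$, put $R_{t,y}h=th+(1-t)\gamma_y(h)$. On pairs, $R_{t,y}$ acts componentwise.

**Lemma 1.** *There are $c\in(0,1)$ and a bounded convex open set $\Omega\subset\mathbb C$ containing $[0,1]$ such that $\Delta(M_yR_{t,y}h)\ge c\|h\|$ for all $y$, $t\in\Omega$ and $h\in\mathcal C$.*

*Proof.* Let $\|h\|=1$ and $h'=M_yR_{t,y}h$. For $t\in[0,1]$, the operator $M_yR_{t,y}$ has kernel $tq(x,x')+(1-t)M_y1(x)\in[\sigma_-,\sigma_+]$ with respect to $\gamma_y$. Since $\operatorname{Re}(h(a)\overline{h(b)})\ge0$, we get

$$\sigma_-^2|\gamma_y(h)|^2\le\operatorname{Re}\big(h'(x)\overline{h'(x')}\big)\le\sigma_+^2|\gamma_y(h)|^2,$$

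and the same bounds for $|h'(x)|^2$. By (2), both inequalities defining $\mathcal C$ hold for $h'$ with a uniform margin. So $\Delta(h')\ge2c$ for some $c>0$. The map $t\mapsto h'$ is $2\sigma_+$-Lipschitz on $\mathbb C$, which gives $\Omega$. ∎

Let $\mathcal D=\{(h,k):h\in\mathcal C,\ \|k\|\le\|h\|=1\}$. Let $\mathcal B$ consist of the holomorphic functions $F$ on $\mathcal C\times L^\infty$ that are homogeneous of degree one, polynomial of degree at most two in $k$, and such that $\|F\|=\sup_{\mathcal D}|F|<\infty$. The maximum principle for quadratic polynomials gives

$$|F(h,k)|\le\|F\|\max\big(\|h\|,\ \|k\|^2/\|h\|\big).\tag{3}$$

Thus $\mathcal B$ is a Banach space. It contains $F_0$ by (2). For $t\in\Omega$, define

$$\mathcal L_tF(f)=\int F(T_yR_{t,y}f)\,\bar\nu(dy).$$

The integrand is measurable, because $g(y|\cdot)$ and its derivative are strongly measurable in $y$ as elements of $L^1(\mu)$. By Lemma 1 and (3), it is at most $CS(y)^2\|F\|$ on $\mathcal D$. So the $\mathcal L_t$ are uniformly bounded operators on $\mathcal B$, and $\mathcal L_1=\mathcal L$. Each $\mathcal L_tF(f)$ is holomorphic in $t$. Cauchy's estimates then show that $t\mapsto\mathcal L_t$ is holomorphic in operator norm.

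**Technical bounds.** For a finite family $(F_j)$ in a Banach space, put

$$w(F)=\sup\Big\{\Big\|\sum a_jF_j\Big\|:\ \sum|a_j|^2\le1\Big\}.$$

The 2-summing norm $\pi_2(A)$ of an operator $A$ is the best constant in $(\sum\|AF_j\|^2)^{1/2}\le\pi_2(A)\,w(F)$. It is an ideal norm, lower semicontinuous for the operator norm. We first prove a local estimate.

**Lemma 2.** *There is $\eta>0$ with the following property. Let $\lambda\ge1$, and let $f_0=(h_0,k_0)$ satisfy $\|h_0\|,\|k_0\|\le C_0$ and $\Delta(M_yh_0)\ge c^2$. If finitely many pairs $(h_j,k_j)$ lie within $\eta$ of $f_0$ in $L^2(\gamma_y)^2$, then for all $F_j\in\mathcal B$,*

$$\Big(\sum_j|F_j(T_y(h_j,\lambda k_j))|^2\Big)^{1/2}\le C\lambda^2S(y)^2w(F),$$

*where $C$ depends only on $C_0$ and $\sigma_\pm$.*

*Proof.* Regard a pair as one function on two copies of $\mathbf X$. Let $\gamma$ be the measure, of mass $2$, equal to $\gamma_y$ on each copy. Put $\delta=c^2/(2\sigma_+)$, and for $u=(u',u'')$ let

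$$\Phi(u)=\big(F_j(T_y(h_0+u',\lambda(k_0+u'')))\big)_j.$$

The operator $M_y$ maps $L^1(\gamma_y)$ to $L^\infty$ with norm at most $\sigma_+$. So $\Delta(M_y(h_0+u'))\ge c^2/2$ on the ball of radius $\delta$ in $L^1(\gamma)$. On this ball $\Phi$ is holomorphic, and by (3) its Euclidean norm is at most $B=C\lambda^2S(y)^2w(F)$. Cauchy's estimates and polarisation give

$$\Phi(u)=\sum_{m\ge0}\Phi_m(u,\dots,u),$$

where $\Phi_m$ is $m$-linear on $L^1(\gamma)$ with norm at most $B(e/\delta)^m$.

Put $u_j=(h_j,k_j)-f_0$. By approximation, we may assume that the $u_j$ are constant on the cells of one finite partition. Pick a cell $A$ with probability $\gamma(A)/2$, and put $Z=\mathbf 1_A/\gamma(A)$. Then $Z$ has norm one in $L^1(\gamma)$, and

$$u_j=\mathrm E[2u_j(A)Z],\qquad\mathrm E|2u_j(A)|^2\le(2\eta)^2.$$

With independent copies $Z_1,\dots,Z_m$, the Cauchy–Schwarz inequality gives

$$|\Phi_{m,j}(u_j,\dots,u_j)|^2\le(2\eta)^{2m}\,\mathrm E|\Phi_{m,j}(Z_1,\dots,Z_m)|^2.$$

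The sum over $j$ is at most $B^2(2e\eta/\delta)^{2m}$. Take $\eta=\delta/(4e)$ and sum over $m$ by Minkowski's inequality. ∎

**Lemma 3.** *We have $\pi_2(\mathcal L_t)\le C$ for $t$ near $0$, and $\pi_2(\mathcal L_t^2)\le C$ for all $t\in\Omega$.*

*Proof.* The set $R_{t,y}\mathcal D$ lies within $C|t|$ of a bounded set of constant pairs. For small $|t|$, it is therefore covered by a bounded number of $\eta$-balls of $L^2(\gamma_y)^2$ with centres in the set, uniformly in $y$. By Lemma 1, Lemma 2 applies to each ball with $\lambda=1$. For arbitrary $f_j\in\mathcal D$, Minkowski's inequality then gives

$$\Big(\sum_j|\mathcal L_tF_j(f_j)|^2\Big)^{1/2}\le Cw(F)\int S^2d\bar\nu.$$

This is the first bound.

For the second, fix $t\in\Omega$ and $y,y'$. For $f\in\mathcal D$, write $(h',k')=T_{y'}R_{t,y'}f$ and

$$Hf=R_{t,y}\big(h',\,k'/S(y')\big).$$

The pairs $Hf$ are uniformly bounded, and $\Delta(M_yR_{t,y}h')\ge c\|h'\|\ge c^2$.

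The map $H:L^2(\gamma_{y'})^2\to L^2(\gamma_y)^2$ is an integral operator whose kernel is bounded by a constant. Its Hilbert–Schmidt norm is thus bounded, so it lies within $Cm^{-1/2}$ of an operator of rank $m$. Consequently $H\mathcal D$ is covered by a bounded number of $\eta$-balls centred in $H\mathcal D$, uniformly in $t,y,y'$. Lemma 2 with $\lambda=S(y')$ yields

$$\Big(\sum_j|\mathcal L_t^2F_j(f_j)|^2\Big)^{1/2}\le Cw(F)\iint S(y)^2S(y')^2\,\bar\nu(dy)\bar\nu(dy').\qquad∎$$

**Proof of Proposition 1.** The second bound of Lemma 3 alone would give order at most four. We obtain the strict inequality by interpolating with the first.

For an operator $A$ on a Hilbert space, let $\Sigma_a(A)$ be the sum of the $a$-th powers of its singular values. We use three classical facts.

1. A 2-summing operator $A$ factors as $VU$ through a Hilbert space, with $\pi_2(U)\le1$ and $\|V\|\le\pi_2(A)$. Between Hilbert spaces, $\pi_2$ is the Hilbert–Schmidt norm (Diestel, Jarchow and Tonge, 1995, Chapters 2 and 4). Hence a product $A_1\cdots A_k$ that starts and ends in a Hilbert space satisfies $\Sigma_{2/k}(A_1\cdots A_k)\le\prod_j\pi_2(A_j)^{2/k}$.
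2. For $a\le1$, $\Sigma_a$ is subadditive (McCarthy, 1967).
3. If $\Sigma_a(A)<\infty$ with $a\le1$, then $\det(1-zA)$ is entire of order at most $a$ (Simon, 2005, Chapter 3).

Let $\tau$ map the unit disc conformally onto $\Omega$, with $\tau(0)=0$ and $\tau(\rho)=1$ for some $\rho\in(0,1)$. Expand

$$\mathcal L_{\tau(s)}=\sum_ms^m\mathcal A_m,\qquad\mathcal L_{\tau(s)}^2=\sum_ms^m\mathcal K_m,\qquad\mathcal K_m=\sum_{j=0}^m\mathcal A_j\mathcal A_{m-j}.$$

Lemma 3 and Cauchy's formula give $\pi_2(\mathcal A_m)\le C^{m+1}$ and $\pi_2(\mathcal K_m)\le C$.

Factor $\mathcal L^2=VU$ as in fact 1, and put

$$A=(UV)^2=U\mathcal L^2V=\sum_m\rho^m\,U\mathcal K_mV.$$

By facts 1 and 2, $\Sigma_1(U\mathcal K_mV)\le C$ and $\Sigma_{2/3}(U\mathcal K_mV)\le C^{m+1}$. For $0<u<1$ and $a=1-u/3$, Hölder's inequality gives $\Sigma_a\le\Sigma_1^{1-u}\Sigma_{2/3}^u$. Therefore

$$\Sigma_a(A)\le C\sum_m(\rho^aC^u)^m,$$

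which is finite for small $u$.

Fix $j\in\{0,1,2,3\}$. By (1), $\varphi^TI_{4n+2+j}\varphi=\ell(A^nv)$, where $v=U\mathcal L^jF_0$ and $\ell(x)=(Vx)(1,0)$. With the rank-one operator $B=\ell(\cdot)v$, we have for small $z$

$$1+z\sum_{n\ge0}\ell(A^nv)z^n=\frac{\det(1-z(A-B))}{\det(1-zA)}.$$

Both determinants have order at most $a$. Replace $z$ by $z^4$ and combine the four residue classes. The series of the proposition then has order at most $4a<4$. ∎

## 5. Proof of Proposition 2

The notation of Section 4 is no longer in force. A *sign* is a random variable with values $\pm1$.

**Two operations on models.** The first allows a countable component of the state to be observed exactly.

**Lemma 4.** *Let $X=(V,X')$ with $V$ countable, and let $\mu=\mu_1\otimes\mu'$, where $\mu_1$ has full support and finite entropy. Let $Y=(V,Z)$, where $Z$ has a density given $X$ with respect to a probability. Suppose that the logarithms of this density and of $q_\theta$ are $C^2$ in $\theta$ and bounded with their first two derivatives. Then $(Y_n)$ is, in law, the output of a tame model.*

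*Proof.* Let $\Gamma(v,v')=(1-\delta)\mathbf 1\{v=v'\}+\delta\mu_1(v')$ act on the first coordinate, and let $Q_\theta$ be the transition kernel. The kernel $\tilde Q_\theta=\Gamma^{-1}Q_\theta\Gamma^{-1}$ has total mass one and a density $\tilde q_\theta=q_\theta+O(\delta)$ with bounded derivatives. For small $\delta$, this density is bounded above and below.

Since $Q_\theta=\Gamma\tilde Q_\theta\Gamma$, the chain can be generated by

$$(V_n^-,X_n')\xrightarrow{\ \Gamma\ }(V_n,X'_n)\xrightarrow{\ \Gamma\ }(V_n^+,X'_n)\xrightarrow{\ \tilde Q_\theta\ }(V^-_{n+1},X'_{n+1}).$$

Take $(V^-,V^+,X')$ as the new state, with reference measure $\mu_1(v^-)\Gamma^2(v^-,v^+)\mu'(dx')$. Its transition density is $\tilde q_\theta$. The variable $V_n$ is now emitted, with the positive probabilities $\Gamma(v^-,v)\Gamma(v,v^+)/\Gamma^2(v^-,v^+)$. These integrate to $\mu_1(v)$. The law of $V_n$ is at most $\sigma_+\mu_1$, so finite entropy gives the last condition of tameness. ∎

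The second operation delays the information by means of a one-time pad.

**Lemma 5.** *Consider a tame model with $Y=(W,\xi)$, where $\xi$ is a sign and $|\mathrm E_\theta(\xi_n|X_n,W_n)|\le c<1$. Suppose that for $0\le m<n$ the law of $W_{m+1}^n$ given $Y_1^m$ is free of $\theta$. Then for each $N\ge1$, some tame model has information sequence $I_{(n-N)_+}$.*

*Proof.* Choose $\rho\in(0,1)$ with $\rho^{N+1}>c$. A *noisy copy* of a sign is its product with an independent sign of mean $\rho$. Add to the state a register $(B_n^0,\dots,B_n^N)$, where $B_n^0$ is a fresh fair sign and $B_n^l$ is a noisy copy of $B_{n-1}^{l-1}$.

Emit $W_n$, a noisy copy $\xi''_n$ of $B_n^N$, and $\xi'_n=\tilde\xi_nB_n^0$. Here $\tilde\xi_n$ is a sign with conditional mean $\rho^{-N-1}\mathrm E_\theta(\xi_n|X_n,W_n)$. This model is tame.

The process $(W_n,\xi'_n\xi''_{n+N})$ has the law of $(W_n,\xi_n)$. It is independent of $(\xi''_n)$, which is a sequence of independent fair signs. So $n$ new observations are equivalent to $W_1^n$, $\xi_1^{n-N}$ and some independent fair signs. By hypothesis, their information is $I_{(n-N)_+}$. ∎

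**The basic construction.** A *weighted alphabet* consists of the following data.

- A countable set of letters, containing one *opening* letter $o$ and some other letters called *closing*.
- For each letter $u$, a level $M(u)\ge1$ and two labels $\mathrm{in}(u),\mathrm{out}(u)\in\{0,1\}^{M(u)}$, with $\mathrm{out}(o)=0$.
- A Markov matrix $P$ such that $P(u,u')/\mu_1(u')$ is bounded away from $0$ and $\infty$, for some probability $\mu_1$ of full support and finite entropy.
- A complex matrix $K$ with $|K|\le r_0P$ for some $r_0<1$, such that $K(u,u')=0$ whenever $u\ne o$ and $M(u)\ne M(u')$.

A *run of length $k$* is a word $u_0\cdots u_k$ in which $u_0=o$, $u_k$ is closing, and no other letter is opening or closing. Let $\varpi$ be the stationary probability of $o$ under $P$. For $r\in(1/2,1)$, put $\kappa=(1-r)/16$ and

$$a_k=\varpi\operatorname{Re}\sum_{\text{runs }u_0\cdots u_k}(\kappa r^k)^{M(u_k)}\prod_{n=1}^kK(u_{n-1},u_n)\prod_{n=3}^k(-1)^{\langle\mathrm{out}(u_{n-2}),\,\mathrm{in}(u_n)\rangle}.\tag{4}$$

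Only runs in which $u_1,\dots,u_k$ share a level contribute.

**Lemma 6.** *We have $|a_k|\le r^k$. For each $N\ge1$, there is a tame model with*

$$J_n=\mathbf 1\{n>N\}\Big(1+\sum_{1\le k<n-N}a_k\Big).$$

The last product in (4) couples arbitrarily long labels at distance two, while (A1) limits what the state can remember. The state will carry only a random sample of the bits of a label. The full sign then appears in the $M$-th harmonic of the Fisher information.

*Proof.* *Step 1: ancillary observations.* Let $(U_n)$ be the stationary chain with matrix $P$. Fix an integer $L$ with $\cos(\pi/L)>r_0$. Given $U$, draw independent angles $\alpha_n\in\{2\pi l/L:0\le l<L\}$, with laws depending only on $(U_{n-1},U_n)$, such that

$$\mathrm E(e^{i\alpha_n}|U)=K(U_{n-1},U_n)/P(U_{n-1},U_n).$$

The disc of radius $r_0$ is interior to the regular $L$-gon, so all their probabilities can be kept above a positive constant. Put $V_n=(U_n,\alpha_n)$.

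At time $n$ we also emit an angle $\omega_n$, with density $1+\frac12\cos(M(U_n)\omega)$ with respect to the uniform law. Put $W_n=(V_n,\omega_n)$.

View a label in $\{0,1\}^M$ as a step function on $[0,1]$ with $M$ equal steps. To a run occupying the times $0,\dots,k$, attach

$$\zeta=\kappa r^ke^{i\Psi},\qquad\Psi=\omega_k+\sum_{n=1}^k\frac{\alpha_n}{M(U_n)}+\pi\sum_{n=2}^k\tau_n,\qquad\tau_n=\int_0^1\mathrm{out}(U_{n-2})\,\mathrm{in}(U_n).$$

*Step 2: hidden variables.* Put $r_1=r^{1/3}$. Choose $\eta\in(0,\pi)$ and $\Lambda>0$ with

$$\Lambda\sin\eta=\pi/2,\qquad e^{-\Lambda(1-\cos\eta)}=r_1.$$

This is possible because the first equation gives $\Lambda(1-\cos\eta)=\frac\pi2\tan(\eta/2)$. For $j\ge1$, let $e_j\in\{0,1\}$ be the parity of $j$, and put

$$m_j=(1-r)r^{j-1},\qquad p_j=r^jr_1^{-1-e_j}\le r_1.$$

The state is $(V_n,j_n,\phi_n,\Pi_n)$. Under the reference law $\mu'$, the last three components are independent: $j$ has law $(m_j)$, $\phi$ is a uniform angle, and $\Pi$ is a Poisson process of intensity $\Lambda$ on $[0,1]\times\{0,1\}$.

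At time $n$, first draw $V_n$. If $U_n=o$ or $U_{n-1}$ is closing, *reset*, that is, draw $(j_n,\phi_n,\Pi_n)$ from $\mu'$. Otherwise put $j=j_{n-1}$ and reset with probability $1-p_j$. If there is no reset:

- keep $j_n=j$;
- let $\Pi_n$ be a fresh Poisson process of intensity $\Lambda$ on the graph of $\mathrm{out}(U_{n-1})$;
- put $\phi_n=\phi_{n-1}+\vartheta_n+e_j\big(\alpha_n/M(U_n)+\psi_n\big)$.

Here $\vartheta_n$ is independent, with density $(1-r_1^2)/|e^{i\vartheta}-r_1|^2$, so that $\mathrm Ee^{i\vartheta_n}=r_1$. We put $\psi_n=0$ if $U_{n-1}=o$, and otherwise

$$\psi_n=\frac\pi2+\eta\sum_{(t,\iota)\in\Pi_{n-1}}\big(2\iota\,\mathrm{in}(U_n)(t)-1\big).$$

With respect to $\mu'$, this update has density at least $1-r_1$. The density is also bounded above, since $p_j/m_j$ is bounded, $\vartheta_n$ has a bounded density, and $\Pi_n$ has density at most $e^\Lambda$.

Along a run with no reset at times $1,\dots,k$, the variables $\psi_2,\dots,\psi_k$ are independent given $W$. The exponential formula for Poisson processes gives their conditional characteristic values

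$$\mathrm Ee^{i\psi_n}=i\exp\big\{\Lambda\big(\tau_ne^{i\eta}+(1-\tau_n)e^{-i\eta}-1\big)\big\}=r_1e^{i\pi\tau_n}.\tag{5}$$

*Step 3: informative observations.* Put $s_j=16(-\kappa)^jr_1^{e_j}/m_j$, so that $|s_j|\le(\kappa/r)^{j-1}\le1$. We observe $Y_n=(W_n,\xi_n)$, where the sign $\xi_n$ has conditional mean $\theta+h_n$ and

$$h_n=\begin{cases}\frac12s_{j_n}\cos\phi_n&\text{if }U_n=o,\\[2pt]\frac12\cos(\phi_n+e_{j_n}\omega_n)&\text{if }U_n\text{ is closing},\\[2pt]0&\text{otherwise.}\end{cases}$$

Condition on the whole process $W$. Each $\phi_n$ is uniform and independent of $j_n$, so $\xi_n$ has mean $\theta$. The forced resets cut time into independent blocks, each with at most one opening and one closing letter. Hence the $\xi_n$ are independent, except that the two ends of each run form a correlated pair.

We compute the covariance $\chi$ of this pair for a run at times $0,\dots,k$. A reset at one of the times $1,\dots,k$ contributes zero. By (5),

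$$\chi=\sum_{j\ge1}m_jp_j^k\,\frac{s_j}8\,r_1^{k+e_j(k-1)}\cos(e_j\Psi)=2\sum_{j\ge1}(-|\zeta|)^j\cos(e_j\Psi)=\frac{|1-\zeta|^2}{1-|\zeta|^2}-1.$$

The pair has law $\frac14\{1+\theta\xi+\theta\xi'+(\theta^2+\chi)\xi\xi'\}$. Its information at $0$ is $2/(1+\chi)$, as for the Gaussian pair in Radaelli et al. (2023). This is twice a Poisson kernel:

$$\frac2{1+\chi}=2+4\operatorname{Re}\sum_{l\ge1}\zeta^l.\tag{6}$$

A sign with no partner in the observation window has information $1$.

*Step 4: averaging.* Let $M=M(U_k)$. Averaging (6) over $\omega_k$ removes every power but $l=M$, and contributes a factor $1/4$.

Next average over the $\alpha_n$. If $U_1,\dots,U_k$ are not all of level $M$, the last change of level gives a factor $K/P=0$. Otherwise we obtain $\prod_nK/P$, and $e^{i\pi M\tau_n}$ is the sign appearing in (4). The run has probability $\varpi\prod_nP$. So the mean excess information due to a run at times $0,\dots,k$ is exactly $a_k$. By (6), $|a_k|\le4\kappa r^k/(1-\kappa)\le r^k$.

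The law of $W$ is free of $\theta$, and the law of $\xi_1^n$ given $W$ depends only on $W_1^n$. Hence

$$I_n=n+\sum_{k\ge1}(n-k)_+\,a_k.$$

Apply Lemma 4 with $Z=(\omega,\xi)$. The two properties just stated and the bound $|h_n|\le1/2$ then allow us to apply Lemma 5. ∎

**Decomposition of a meromorphic function.** Let $\mathsf S$ be the shift on sequences $(x_k)_{k\ge0}$. Say that $x$ *has roots* $\lambda_0,\dots,\lambda_{D-1}$ if $\prod_l(\mathsf S-\lambda_l)x=0$. Zero and repeated roots are allowed. In that case, for any $\eta>0$,

$$x_k=(A^ky)_0,\qquad y_j=\eta^{-j}\Big(\prod_{l<j}(\mathsf S-\lambda_l)x\Big)_0,\quad0\le j<D,\tag{7}$$

where $A_{jj}=\lambda_j$, $A_{j,j+1}=\eta$, and all other entries vanish. Indeed, replacing $x$ by $\mathsf Sx$ replaces $y$ by $Ay$. If $|\lambda_l|\le\eta/2$ and $|x_k|\le B(\eta/2)^k$, then $|y_j|\le B$.

**Lemma 7.** *Let $b\in\mathcal M$. There is $\beta>1/2$ such that, for every large $M_0$, we can write $b=b^0+\sum_{M\ge M_0}b^M$ with real sequences satisfying the following.*

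*(i) $b^0$ has finitely many roots, all in the open unit disc.*

*(ii) $b^M$ has $4^M$ roots, all of modulus at most $2^{-\beta M}$, and $|b_n^M|\le e^{-2^M}2^{-\beta Mn}$.*

*Proof.* Let $f(z)=\sum b_nz^n$. Choose $\varrho<4$ larger than the orders of its numerator and denominator, and then $\beta>1/2$ with $\beta\varrho<2$.

For large $R$, $f$ has at most $R^\varrho$ poles in $|z|\le R$, counted with multiplicity. Moreover $\max_{|z|=R}|f|\le\exp(R^\varrho)$ outside a set of $R$ of finite measure. These follow from Jensen's formula and the minimum modulus theorem (Titchmarsh, 1939, Chapter VIII). For large $M$, choose such a good radius $R_M\in[2^{\beta M+1},2^{\beta M+1}+1]$, and put

$$t_n^M=\mathbf 1\{n\ge4^{M-2}\}\,\frac1{2\pi i}\oint_{|z|=R_M}\frac{f(z)}{z^{n+1}}\,dz.$$

These numbers are real, and

$$|t_n^M|\le\exp(R_M^\varrho)\,2^{-4^{M-2}}\,2^{-\beta Mn},\qquad R_M^\varrho=o(4^M).$$

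Take $b^M=t^M-t^{M+1}$ and $b^0=b-t^{M_0}$. The bound on $b_n^M$ follows.

For $n\ge4^{M-1}$, $b^M_n$ is, up to sign, the sum of the residues at the poles $z_l$ between the two circles. So $b^M$ is annihilated by $\mathsf S^{4^{M-1}}\prod_l(\mathsf S-1/z_l)$, which has degree $4^{M-1}+o(4^M)$. Adding zero roots proves (ii). The same argument with the poles inside $|z|=R_{M_0}$ proves (i). ∎

**Proof of Proposition 2.** For (a), take the Markov chain of signs with

$$\mathrm E_\theta(\xi_{n+1}|\xi_n)=a\xi_n+(1-a)\theta,\qquad a=\frac{1-\varepsilon}{1+\varepsilon}.$$

Its stationary mean is $\theta$. Thus $J_1=1$, and $J_n=(1-a)^2/(1-a^2)=\varepsilon$ for $n\ge2$. Lemma 4 represents it as a finite model with positive emission probabilities. If $N>1$, Lemma 5 delays it by $N-1$.

For (b), put $b_n=c_{n+1}-c_n$, so that $b\in\mathcal M$. Apply Lemma 7 and write $b'=\sum_{M\ge M_0}b^M$. Then $b$ is the sum of five sequences: $b^0$, and the restrictions of $b'$ to the four residue classes modulo $4$.

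For each of them, and for arbitrarily large $N$, we shall find a weighted alphabet and a number $\delta_N>0$ such that $\delta_Na_{n-N}$ equals that sequence for all large $n$. We shall have $\delta_N\to0$, with $r$ independent of $N$.

This suffices. Take the model of Lemma 6 at parameter $\sqrt{\delta_N}\,\theta$. Its increments vanish for $n\le N$, are at most $\delta_N/(1-r)$, and satisfy $J_{n+1}-J_n=\delta_Na_{n-N}$ for $n>N$. With large delays, the independent product of the five models therefore proves (b).

*The residue classes of $b'$.* Choose $r\in(1/2,1)$ with $r^42^{4\beta-2}>1$. Here we use $\beta>1/2$, which comes from the order being less than four. At level $M$, write $d=2^M$ and $w=1/(M^3d)$. Take $M_0$ so large that $\sum_{M\ge M_0}14M^{-3}<1$ and, for all $M\ge M_0$,

$$2d^{-4\beta}\le r^{4M}w^4d^2,\qquad e^{-d}\le\kappa^Mr^{4M}w^4d^2.\tag{8}$$

Let $N$ belong to the chosen residue class. The sequence $x_k=2^{\beta N}b^M_{N+4k+4}$ has $d^2$ roots, namely the fourth powers of those of $b^M$. They have modulus at most $d^{-4\beta}$, and $|x_k|\le e^{-d}d^{-4\beta k}$. So (7) gives

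$$x_k=(A^ky)_0,\qquad|A_{jj'}|\le2d^{-4\beta},\qquad|y_j|\le e^{-d},\qquad0\le j,j'<d^2.$$

Identify $\{0,\dots,d-1\}$ with $\{0,1\}^M$ by binary digits. Level $M$ has $7d$ letters, of five types.

- Types 1 and 2 each have one letter for every pair $(\mathrm{in},\mathrm{out})$ of the form $(x,x)$ or $(x,x+1\bmod d)$.
- Types 3, 4 and 5 each have one letter for every pair $(x,x)$. The letters of type 5 are closing.

Put $K=w$ on the transitions from $o$ to type 3, and on the transitions of types $2\to3$, $3\to4$ and $4\to1$ within the level. For $u$ of type 1 and $u'$ of type 2 or 5 in the same level, put

$$j=\mathrm{in}(u)+d\,\mathrm{in}(u'),\qquad j'=\mathrm{out}(u)+d\,\mathrm{out}(u'),$$

$$K(u,u')=\frac1{r^{4M}w^3d^2}\times\begin{cases}A_{jj'}&\text{if }u'\text{ has type 2},\\ \kappa^{-M}y_j\mathbf 1\{j=j'\}&\text{if }u'\text{ has type 5.}\end{cases}$$

All other weights vanish. Since $A$ is bidiagonal, each of its nonzero entries is coded by exactly one pair of letters.

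By (8), $|K(u,u')|\le w$ whenever $u'$ has level $M$. Let $\mu_1$ give mass $2w$ to each letter of level $M$ and the remaining mass to $o$. Its entropy is finite because $\sum M^{-2}<\infty$. With $P(u,u')=\mu_1(u')$ and $r_0=1/2$, we have a weighted alphabet, and $\varpi$ does not depend on $N$.

The runs of nonzero weight have types $o,3,4,(1,2,3,4)^k,1,5$, and length $4k+4$. In (4), sum first over the letters of types 3 and 4, using

$$\sum_{x\in\{0,1\}^M}(-1)^{\langle x',x\rangle+\langle x,x''\rangle}=d\,\mathbf 1\{x'=x''\}.$$

The first pair of types $(3,4)$ forces the first index $j$ to be $0$. Each later pair forces the next index $j$ to equal the preceding $j'$. Each of the $k+1$ pairs, together with its three transitions, contributes $w^3d^2$. These factors and $(\kappa r^{4k+4})^M$ cancel the normalisation of $K$. Level $M$ therefore contributes $\varpi(A^ky)_0$, and

$$a_{4k+4}=\varpi\,2^{\beta N}b'_{N+4k+4}.$$

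All other $a_k$ vanish. So $\delta_N=2^{-\beta N}/\varpi$ has the required properties.

*The sequence $b^0$.* Write $b_n^0=(A^ny)_0$ by (7), with $\eta$ so small that the absolute row sums of $A$ are at most some $\rho<1$. Fix a new $r\in(\max(\rho,1/2),1)$. Use the letters $o,0,\dots,D-1$ and one closing letter $\dagger$, all of level one and with zero labels. The nonzero weights are

$$K(o,0)=\tfrac12,\qquad K(j,j')=A_{jj'}/r,\qquad K(j,\dagger)=\delta\rho^{-N}(A^{N+2}y)_j.$$

For a small fixed $\delta>0$, $|K|$ is dominated by a matrix that does not depend on $N$ and whose row sums are less than one. We can therefore choose a positive $P$ and $r_0<1$, both independent of $N$. For $k\ge2$, (4) reads

$$a_k=\tfrac12\varpi\kappa r^2\delta\,\rho^{-N}\,b^0_{N+k}.$$

Thus $\delta_N$ is a constant multiple of $\rho^N$, and tends to zero. This proves (b). ∎

## References

Bandtlow, O. F. and Jenkinson, O. (2008). Explicit eigenvalue estimates for transfer operators. arXiv:0802.1638.

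Diestel, J., Jarchow, H. and Tonge, A. (1995). *Absolutely Summing Operators.* Cambridge University Press.

Douc, R. (2005). Non singularity of the asymptotic Fisher information matrix in hidden Markov models. arXiv:math/0511631.

Douc, R., Moulines, É. and Rydén, T. (2004). Asymptotic properties of the maximum likelihood estimator in autoregressive models with Markov regime. *Ann. Statist.* **32**, 2254–2304.

McCarthy, C. A. (1967). $c_p$. *Israel J. Math.* **5**, 249–271.

Pollicott, M. (2010). Maximal Lyapunov exponents for random matrix products. *Invent. Math.* **181**, 209–226.

Radaelli, M., Landi, G. T., Modi, K. and Binder, F. (2023). Fisher information of correlated stochastic processes. *New J. Phys.* **25**; arXiv:2206.00463.

Riechers, P. M. (2023). Ultimate limit on learning non-Markovian behavior: Fisher information rate and excess information. arXiv:2310.03968.

Ruelle, D. (1976). Zeta-functions for expanding maps and Anosov flows. *Invent. Math.* **34**, 231–242.

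Rugh, H. H. (2010). Cones and gauges in complex spaces: spectral gaps and complex Perron–Frobenius theory. *Ann. of Math.* **171**, 1707–1752.

Simon, B. (2005). *Trace Ideals and Their Applications*, 2nd ed. American Mathematical Society.

Titchmarsh, E. C. (1939). *The Theory of Functions*, 2nd ed. Oxford University Press.
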